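\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\vv}{\mathcal{V}}
\newcommand{\ff}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\LN}{\mathrm{LN}}

\begin{document}

\title{Almost Every Wide ALiBi Transformer with a Cache Head Is Universally Consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consistency guarantees for Transformers usually concern specially chosen weights, such as a global minimizer of the empirical risk or a construction made by hand. A language model in use has the weights that training happened to produce, keeps them fixed, and reads dependent tokens. We prove universal consistency in this situation. We consider a causal softmax Transformer of any depth with linear attention biases (ALiBi), followed by one cache head, Euclidean or hyperbolic, whose inverse temperature grows slowly with the number of tokens. Let $v$ be the vocabulary size, $m$ the least ALiBi slope and $n$ the dimension of the cache head. Under mild conditions on sizes and slopes, if $nm>2\log v$, then outside a single Lebesgue-null set of weights the model is consistent for every stationary ergodic source, and its average log loss converges almost surely to the entropy rate. The conclusion survives gradient training from a random initialization. On Markov sources of every order the cumulative squared error is polylogarithmic. For narrower heads there is a threshold. Almost all weights learn any given source with entropy rate below $nm$. When $n$ is smaller than the head size, the least slope occurs in the first block and the vocabulary is large enough, almost all weights fail on a source with entropy rate just above $nm$. Finally, if the cache head, the growth of its inverse temperature, or the linear biases are removed, then every choice of weights fails on some Markov source.
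\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{ransformers} \cite{vaswani} are used as general-purpose predictors. One trained network is given a long stream of tokens from a source it may never have met, and it is expected to predict that stream better as it reads more. The classical name for the property being asked for is \emph{universal consistency}: whatever the source, the prediction should approach the optimal one as the number of tokens grows.

Ghosh, Bose and Das \cite{ghosh} raised this question for Euclidean and hyperbolic Transformers. Building on the approximation theorem of \cite{yun}, they study a truncated least squares estimator that is refitted on a growing independent sample, and they leave dependent data for future work. A result of that form does not describe a language model in use. Text is not an independent sample, the weights do not change while the model reads, and gradient descent is not known to find a global minimizer or any other prescribed point. A theorem about trained networks must therefore either follow the training dynamics or hold for essentially all weights. We prove a theorem of the second kind. It rests on two mechanisms that are already used in language modeling.

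\subsubsection*{\textbf{Attention with Linear Biases}}
An ALiBi head \cite{press} subtracts $m_j i$ from the score of the token $i$ steps back, where $m_j>0$ is a fixed slope. The hidden state then depends on the whole past, with an influence that decays exponentially.

\subsubsection*{\textbf{Cache Mechanism}}
A cache head \cite{grave,knnlm} compares the current hidden state with the earlier ones and copies the tokens that followed similar states. It is a softmax attention head with tied queries and keys. We let its inverse temperature grow slowly with the length of the input, as in the logarithmic scaling of \cite{chiang}.

\medskip
The cache can succeed only if the hidden state retains what matters about the past. This is not automatic. There are uncountably many pasts, the state is one vector of fixed dimension, and each layer may merge states that the previous layer kept apart. We show that the outcome is governed by a comparison between the entropy rate of the source and the product of a dimension and a forgetting rate.

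\subsubsection*{\textbf{Our Contributions}}
\begin{itemize}
\item For a sufficiently wide cache head, almost every weight vector is consistent for all stationary ergodic sources at once, with no mixing assumption (Theorem~\ref{thm:main}). Randomly initialized networks have this property with probability one, before and after gradient training (Corollary~\ref{cor:train}).
\item A cache head of dimension $n$ in a network with least slope $m$ handles $nm$ nats per token. We prove a converse, which matches this value when the slowest heads of the first block have total dimension greater than $n$ (Theorem~\ref{thm:cap}).
\item The ingredients cannot simply be dropped. Without the cache, with a bounded inverse temperature, or with rotary or no positional encoding in place of ALiBi, no weight vector is universally consistent (Theorem~\ref{thm:neg}).
\end{itemize}

\section{Related Works}

\subsection*{\textbf{Statistical Guarantees for Transformers}}
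For independent data, empirical risk minimizers over suitable classes of Transformers attain minimax or nearly minimax rates, both in ordinary regression \cite{lai} and in context \cite{kim,ching}. The networks there grow with the sample size. For dependent tokens, Rajaraman et al.\ \cite{rajaraman} construct weights that compute the in-context estimator for Markov chains of a given order. Optimally trained Transformers on non-Markovian data are studied in \cite{akman}, and Bayesian prediction by Transformers in \cite{feder}. Nagler \cite{nagler} considers arbitrary fixed weights, as we do. He shows for one layer that the variance vanishes but the predictor does not localize, and he suggests adding localization. Theorem~\ref{thm:neg} is in the same spirit, and its proof adapts the sensitivity argument of Hahn \cite{hahn}. We know of no earlier result that gives universal consistency at almost every weight vector, or an entropy threshold for it.

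\subsection*{\textbf{Universal Prediction and Caches}}
Predictors and codes that work for all ergodic sources are classical \cite{ornstein,lz,ryabko,mya}; they are algorithms designed for that purpose. Local averaging is delicate in this setting, since partitioning estimates that are consistent under mixing can fail under ergodicity alone, both almost surely and in integrated error \cite{gmy}. Our output layer is the globally normalized cache of Grave, Joulin and Usunier \cite{grave}, with a distance score as in \cite{knnlm}. Lemma~\ref{lem:count} is a sequential form of the covering argument for kernel regression in \cite{devroye}.

\subsection*{\textbf{Injectivity and Embedding Theorems}}
Transformers with generic weights are injective on finite or countable sets of prompts \cite{madden,sutter,nikolaou}. Nikolaou et al.\ \cite{nikolaou} also observed that gradient descent preserves such almost-everywhere properties, and Corollary~\ref{cor:train} uses their idea. These proofs discard one null set for each pair of prompts. They do not reach infinite histories, and they give no separation that persists as prompts lengthen. For that we use the covering method of Sauer, Yorke and Casdagli \cite{syc} and its almost-sure version \cite{bgs}, once for each sublayer. Our converse uses the $L^2$ transversality method \cite{peres}, and the threshold is an analogue of the dimension thresholds of analog compression \cite{wu}. That untrained contractive recurrent networks group histories by their recent symbols, and can therefore support prediction, was noted in \cite{tino}.

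\section{Preliminaries}

Logarithms are natural and $|\cdot|$ is the Euclidean norm. For weights, ``almost every'' refers to Lebesgue measure. Constants $C$ may change from line to line. They may depend on the model and the source, but never on the time or on the histories involved.

\vspace{5pt}\noindent\textbf{Histories.}
Let $\vv$ be a vocabulary of size $v\ge2$, and let $e_a\in\rr^{\vv}$ be the indicator of $a\in\vv$. A \emph{history} $x=(x_0,x_1,\dots)$ is a nonempty finite or infinite string, written with the most recent token first. The infinite histories form a compact space $\Omega$. We put $S^ix=(x_i,x_{i+1},\dots)$. For $x\ne x'$, let $k(x,x')$ be the length of their longest common initial segment, and put $k(x,x)=\infty$. The cylinder of length $k$ around $x\in\Omega$ is $[x]_k=\{x'\in\Omega:k(x,x')\ge k\}$. For a map $\Phi$ on histories we write $\Delta\Phi=\Phi(x)-\Phi(x')$. We call $\Phi$ \emph{$\kappa$-fading} if it is bounded and $|\Delta\Phi|\le Ce^{-\kappa k(x,x')}$.

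\vspace{5pt}\noindent\textbf{Sources.}
A \emph{source} is a stationary ergodic process $(X_t)_{t\in\mathbb Z}$ in $\vv$. We identify it with the law $\mu$ of its past $X^{(t)}=(X_t,X_{t-1},\dots)$, and we set
\[
\ff_t=\sigma(X^{(t)}),\qquad g(x)=\pr(X_1=\cdot\mid X^{(0)}=x),\qquad p_t=g(X^{(t)}).
\]
Thus $p_t$ is the optimal prediction of $X_{t+1}$. The entropy rate is $H(\mu)=-\ee\log p_0(X_1)$. Besides Birkhoff's theorem, we use two facts from ergodic theory.
\begin{itemize}
\item[(F1)] For every source, $-k^{-1}\log\mu([x]_k)\to H(\mu)$ for $\mu$-almost every $x$. This is the Shannon--McMillan--Breiman theorem \cite{shields} for the reversed process.
\item[(F2)] If a map $g$ from $\Omega$ to the probability vectors is $\kappa$-fading for some $\kappa>0$ and has strictly positive entries, then there is a unique stationary process with conditional law $g$, and it is mixing \cite{walters}.
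\end{itemize}

\vspace{5pt}\noindent\textbf{Poincar\'e Ball Model.}
For $c>0$ and $y,y'\in\rr^n$, let $\rho_c(y,y')$ be the geodesic distance between $\exp_0^c(y)$ and $\exp_0^c(y')$ in the Poincar\'e ball of curvature $-c$. Put $\rho_0(y,y')=|y-y'|$. Since the exponential map is a diffeomorphism onto the ball, on each bounded subset of $\rr^n$ we have
\begin{equation}\label{eq:bilip}
C^{-1}|y-y'|\le\rho_c(y,y')\le C|y-y'|.
\end{equation}

\section{Proposed Architecture}

The network is a causal Transformer with $L\ge1$ blocks, embedding dimension $d$, $h$ heads of size $s$ per block, and feed-forward size $r$. We describe it by the state $F(x)\in\rr^d$ at the most recent position of a history $x$. A bar denotes the normalization $\bar y=\LN(y)=y/\sqrt{\varepsilon_0+|y|^2/d}$, with a fixed $\varepsilon_0>0$. Initially $F(x)=E_{x_0}$, where $E\in\rr^{d\times v}$ is the embedding matrix. Head $j$ has a fixed slope $m_j\ge0$ and matrices $W_Q^j,W_K^j,W_V^j\in\rr^{s\times d}$, and it returns
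\begin{equation}\label{eq:head}
o_j(x)=\frac{\sum_i \exp\big(-m_ji+\langle W_Q^j\bar F(x),W_K^j\bar F(S^ix)\rangle\big)\,W_V^j\bar F(S^ix)}{\sum_i \exp\big(-m_ji+\langle W_Q^j\bar F(x),W_K^j\bar F(S^ix)\rangle\big)},
\end{equation}
where $i$ runs over the positions of $x$. A block performs the two updates
\begin{equation}\label{eq:block}
F\leftarrow F+W_O\,(o_1,\dots,o_h),\qquad F\leftarrow F+W_2\,\sigma(W_1\bar F+b_1)+b_2 .
\end{equation}
Here $\sigma$ is any locally Lipschitz activation, and every block has its own weights. After the last block we form the usual output distribution and a key,
\[
q(x)=\mathrm{softmax}(W_U\bar F(x)),\qquad z(x)=W_Z\bar F(x)\in\rr^n .
\]
The vector $\theta$ collects all matrices and biases. For fixed $\theta$, the entries of $q$ are bounded away from zero and all keys lie in a closed ball $Z\subset\rr^n$.

At time $t$ the network sees only $X_1,\dots,X_t$. Let $q_t$ and $z_t$ be its outputs on the history $(X_t,\dots,X_1)$. The cache head predicts
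\begin{equation}\label{eq:cache}
\hat p_t=\frac{q_t+\sum_{i=1}^{t-1}K_t(z_t,z_i)\,e_{X_{i+1}}}{D_t},\qquad D_t=1+\sum_{i=1}^{t-1}K_t(z_t,z_i),\qquad K_t(y,y')=e^{-\beta_t\rho_c(y,y')^2}.
\end{equation}
This is softmax attention over the earlier positions and one extra slot that holds $q_t$. The \emph{schedule} $\beta_t\ge1$ is nondecreasing. It is \emph{admissible} if $\beta_t\to\infty$, $\beta_{2t}\le C\beta_t$ and $\beta_t=t^{o(1)}$. Examples are $\log(t+2)$ and $\log^2(t+2)$.

\vspace{5pt}\noindent\textbf{Assumption (A).}
The least slope $m$ in the network is positive, some head of the first block has slope greater than $\log2$, and
\[
s\ge2\log_2v,\qquad d\ge3s,\qquad d\ge n .
\]
The usual ALiBi slopes $2^{-8j/h}$, $1\le j\le h$, meet the conditions on slopes when $h\ge16$. Nothing is assumed about $L$ or $r$.

\section{Theoretical Analyses}

\begin{defn}
The predictor $\hat p_t$ is \emph{consistent} for a source $\mu$ if
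\begin{itemize}
\item[(C1)] $\ee|\hat p_t-p_t|^2\to0$;
\item[(C2)] $T^{-1}\sum_{t\le T}|\hat p_t-p_t|^2\to0$ almost surely;
\item[(C3)] $-T^{-1}\sum_{t\le T}\log\hat p_t(X_{t+1})\to H(\mu)$ almost surely.
\end{itemize}
It is \emph{universally consistent} if it is consistent for every source. It \emph{fails} on $\mu$ if $\liminf_T T^{-1}\sum_{t\le T}\ee|\hat p_t-p_t|>0$, which excludes both (C1) and (C2).
\end{defn}

The average in (C2) is natural, because no forecaster tracks the conditional probabilities almost surely at every step for all sources \cite[Theorem~1]{gmy}. We can now state the main results.

\begin{thm}[Universal consistency at almost every weight]\label{thm:main}
Assume (A) and $nm>2\log v$. For every $\theta$ outside one null set, and every $c\ge0$, the following hold.
\begin{enumerate}
\item With any admissible schedule, $\hat p_t$ is universally consistent.
\item With $\beta_t=\log^2(t+2)$, for every source that is Markov of some finite order,
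\[
\sum_{t\le T}|\hat p_t-p_t|^2=O(\log^{n+3}T)\quad\text{almost surely}.
\]
\end{enumerate}
\end{thm}

\begin{thm}[Entropy threshold]\label{thm:cap}
Assume (A), and let $c\ge0$ and the admissible schedule be arbitrary.
\begin{enumerate}
\item If $H(\mu)<nm$, then $\hat p_t$ is consistent for $\mu$ for almost every $\theta$.
\item Put $J=\lfloor n/s\rfloor+1$ and $\tau=\lfloor(\log2)/m\rfloor+1$. Suppose that the first block has $J$ heads with slopes at most $\bar m$, that $n<d-2s$, and that $e^{n\bar m}<\lfloor v/\tau\rfloor$. Then for every $\epsilon>0$ there is a source with $n\bar m<H(\mu)<n\bar m+\epsilon$ on which $\hat p_t$ fails for almost every $\theta$.
\end{enumerate}
Whenever part 2 applies with $\bar m=m$, the threshold is therefore exactly $nm$.
\end{thm}

\begin{thm}[The ingredients cannot be dropped]\label{thm:neg}
Let the sizes, the slopes $m_j\ge0$ and the weights be arbitrary. Allow rotary encodings, that is, let the key at lag $i$ in \eqref{eq:head} be multiplied by an orthogonal matrix depending on $i$.
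\begin{enumerate}
\item The plain output $q_t$ fails on some Markov source. So does $\hat p_t$ if the schedule is bounded.
\item If all slopes are zero, then $\hat p_t$ fails on a Markov source of order two for every admissible schedule.
\end{enumerate}
\end{thm}

\begin{cor}[Trained networks]\label{cor:train}
Let $\mathcal T(\theta_0,\eta)$ be the weights returned by a training run with initialization $\theta_0$ and base learning rate $\eta$. Suppose that $\mathcal T$ is real-analytic on the whole space, that $\mathcal T(\theta_0,0)=\theta_0$, and that $\theta_0$ has a density. Then for all but countably many $\eta$, the statements made for almost every $\theta$ in Theorems~\ref{thm:main} and~\ref{thm:cap} hold with probability one for $\theta=\mathcal T(\theta_0,\eta)$.
\end{cor}

\begin{rem}
If $\sigma$ is analytic, as GELU and SiLU are, the corollary covers any finite number of steps of stochastic gradient descent on the cross-entropy loss, with any fixed sequence of batches. It also covers momentum, weight decay, and Adam with its stabilizing constant under the square root. The training data need have no relation to the source, and the cache may be ignored during training. The theorems also apply after an arbitrarily small Gaussian perturbation of any given weights.
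\end{rem}

\begin{rem}[\textbf{Interpretation of the conditions}]
Tokens more than $k$ steps back move the key by about $e^{-mk}$ at most. At that resolution the ball $Z$ has about $e^{nmk}$ cells, while a source has about $e^{H(\mu)k}$ typical histories. This explains the threshold $nm$. To serve all sources with the same weights we separate all $v^{2k}$ pairs of histories, which explains the condition $nm>2\log v$.
\end{rem}

\begin{rem}[\textbf{Hyperbolic regression}]
If each token $a$ carries a response $y_a$ in a Poincar\'e ball, then $\sum_a\hat p_t(a)\log_0^c(y_a)$ estimates the hyperbolic regression function of \cite{ghosh}, here $\ee[\log_0^c(y_{X_{t+1}})\mid\ff_t]$. Its excess $L^2$ risk is at most $C\,\ee|\hat p_t-p_t|^2$. The curvature of the cache head has no effect on either bound in Theorem~\ref{thm:cap}.
\end{rem}

The proofs have three parts. We show that below the threshold the key determines the past, that the cache is consistent whenever the key determines $p_t$, and that above the threshold the key loses information.

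\subsection{\textbf{Transformers as Embeddings of the Infinite Past}}

Throughout this subsection we assume (A).

\begin{lemma}\label{lem:fade}
Let $0<\kappa<m$. All states, head outputs and feed-forward activations, and the key $z$, are $\kappa$-fading on the set of finite and infinite histories. The constants are uniform over bounded sets of weights.
\end{lemma}
\begin{proof}
The map $x\mapsto E_{x_0}$ is $\kappa$-fading, and locally Lipschitz functions of $\kappa$-fading maps are $\kappa$-fading. It remains to treat \eqref{eq:head} when $F$ is $\kappa$-fading. Its numerator and denominator both have the form $\sum_ie^{-m_ji}\Psi(\bar F(x),\bar F(S^ix))$ with $\Psi$ smooth. If $k(x,x')=k$, then $k(S^ix,S^ix')=k-i$ for $i<k$. So such a sum changes by at most
\[
C\sum_{i<k}e^{-mi}e^{-\kappa(k-i)}+C\sum_{i\ge k}e^{-mi}\le Ce^{-\kappa k}.
\]
The denominator is bounded below by its term $i=0$.
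\end{proof}

\begin{lemma}\label{lem:matrix}
Let $B$ be a bounded Borel set of $N\times N'$ matrices and let $0<\gamma<N$. For all $y\in\rr^N$, $u\in\rr^{N'}$ and $\delta>0$,
\begin{align}
\Leb\{W\in B:|y+Wu|\le\delta\}&\le C(\delta/|u|)^N,\label{eq:ball}\\
\int_B|y+Wu|^{-\gamma}\,dW&\le C\max(|y|,|u|)^{-\gamma}.\label{eq:moment}
\end{align}
\end{lemma}
\begin{proof}
Choose $i$ with $|u_i|\ge|u|/\sqrt{N'}$ and integrate over the $i$th column of $W$ first. This gives \eqref{eq:ball}, and it bounds the integral by $C|u|^{-\gamma}$. Let $R$ bound the operator norms in $B$. If $|u|>|y|/(2R)$, then $|u|^{-\gamma}\le C|y|^{-\gamma}$. Otherwise $|y+Wu|\ge|y|/2$ on $B$. In both cases the integral is also at most $C|y|^{-\gamma}$.
\end{proof}

We say that a compact set $P\subset\Omega\times\Omega$ has \emph{growth at most $G$} if it meets $O(e^{Gk})$ products of two cylinders of length $k$. Every $P$ has growth at most $2\log v$. A map $\Phi$ \emph{separates} $P$ if $\Delta\Phi\ne0$ for all $(x,x')\in P$ with $x\neq x'$. The next lemma shows that a generic residual update creates no new collisions.

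\begin{lemma}\label{lem:nocoll}
Let $P$ have growth at most $G$. Let $\Phi:\Omega\to\rr^N$ and $u:\Omega\to\rr^{N'}$ be $\kappa$-fading, with $N\kappa>G$. Then for almost every $W$, each pair in $P$ with $\Delta\Phi+W\Delta u=0$ satisfies $\Delta u=0$ and $\Delta\Phi=0$.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$ and a ball $B$ of matrices, and let $P_\epsilon$ consist of the pairs in $P$ with $|\Delta u|\ge\epsilon$. Group these pairs by their cylinders of length $k$, and choose one representative from each of the $O(e^{Gk})$ groups. If $W\in B$ gives $\Delta\Phi+W\Delta u=0$ at some pair of $P_\epsilon$, then $|\Delta\Phi+W\Delta u|\le Ce^{-\kappa k}$ at its representative. By \eqref{eq:ball}, the set of such $W$ has measure at most $Ce^{Gk}(e^{-\kappa k}/\epsilon)^N$. Let $k\to\infty$, and then take the union over $\epsilon=1,1/2,1/3,\dots$.
\end{proof}

To start the induction we examine the first block. Let $\bar E$ be the matrix with columns $\LN(E_a)$. The map $E\mapsto\bar E$ is a diffeomorphism onto a bounded open set. Hence null sets of $\bar E$ correspond to null sets of $E$, and $dE\le C\,d\bar E$ when $E$ ranges over a bounded set.

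\begin{lemma}\label{lem:first}
Fix a head of the first block, with slope $m_*$, and put $\lambda=e^{-m_*}$. Its output on $\Omega$ is $o(x)=W_V\bar E\alpha(x)$, where $\alpha:\Omega\to\rr^{\vv}$ is $m_*$-fading and has the following properties.
\begin{enumerate}
\item For fixed $W_Q,W_K$ there is an orthonormal basis of $\rr^d$ in which $\bar E=\binom{E'}{E''}$, where $E''$ has $d-2s$ rows and $\alpha$ depends on the weights only through $W_Q$, $W_K$ and $E'$.
\item Let $\tau\ge1$ be an integer with $\lambda^\tau<1/2$, and let $1\le k=k(x,x')<\infty$. Suppose that the token $x_k$ occurs in $x$ and $x'$ only at positions congruent to $k$ modulo $\tau$. Then $|\Delta\alpha|\ge\lambda^k/C$, uniformly for bounded $W_Q,W_K,\bar E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define
\[
\pi_a(x)=(1-\lambda)\sum_{i\ge0}\lambda^i\one\{x_i=a\},\qquad w_a=\exp\langle W_Q\bar E_{x_0},W_K\bar E_a\rangle,\qquad \alpha_a=\frac{w_a\pi_a}{\sum_{a'}w_{a'}\pi_{a'}} .
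\]
Grouping the terms of \eqref{eq:head} by token gives $o=W_V\bar E\alpha$. For part 1, take the last $d-2s$ basis vectors in $\ker W_Q\cap\ker W_K$.

If $x_0=x'_0$, the numbers $w_a$ are the same for both histories. The map $\pi\mapsto\alpha$ is then a bi-Lipschitz bijection of the probability simplex, since its inverse has the same form with $1/w_a$ in place of $w_a$. As $|\Delta\pi|\le2\lambda^k$, the map $\alpha$ is $m_*$-fading. In the setting of part 2, take $a=x_k$. The terms with $i<k$ cancel, and so
\[
\Delta\pi_a\ge(1-\lambda)\lambda^k\Big(1-\sum_{j\ge1}\lambda^{j\tau}\Big)=(1-\lambda)\,\frac{1-2\lambda^\tau}{1-\lambda^\tau}\,\lambda^k .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:embed}
If $P$ has growth at most $G<nm$, then $z$ separates $P$ for almost every $\theta$.
\end{lemma}
\begin{proof}
We may assume $G\le2\log v$. All maps below are jointly continuous in the weights and the history. The exceptional sets are therefore projections of $\sigma$-compact sets, so they are Borel and Fubini's theorem applies.

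Take a head of the first block with slope $m_*>\log2$. By (A), $(d-2s)m_*\ge sm_*>2\log v\ge G$. Fix $W_Q,W_K,E'$ and apply Lemma~\ref{lem:nocoll} with $\Phi=0$, $u=\alpha$ and $W=E''$. Then fix $\bar E$ as well and apply it with $\Phi=0$, $u=\bar E\alpha$ and $W=W_V$. For almost all weights we obtain, on $P$,
\[
\Delta o=0\ \Longrightarrow\ \bar E\Delta\alpha=0\ \Longrightarrow\ \Delta\alpha=0 .
\]
Lemma~\ref{lem:first} with $\tau=1$ gives $\Delta\alpha\ne0$ when $x\ne x'$ and $x_0=x_0'$. The columns of $E$ are distinct for almost every $E$. Hence $x\mapsto(E_{x_0},o(x))$ separates $P$.

Now choose $\kappa<m$ with $n\kappa>G$, so that also $d\kappa>G$. Each update in \eqref{eq:block} has the form $\Phi+Wu$. Here $W$ is $W_O$ or $W_2$ and has $d$ rows, $\Phi$ is the incoming state plus a constant, and neither $\Phi$ nor $u$ depends on $W$. By Lemmas~\ref{lem:fade} and~\ref{lem:nocoll}, if $(\Phi,u)$ separates $P$, then so does the new state for almost every $W$. We have just verified this hypothesis for the first update, and induction gives it for the others. Finally $\LN$ is injective, and one more application with $\Phi=0$, $u=\bar F$ and $W=W_Z$ shows that $z$ separates $P$.
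\end{proof}

We call the key \emph{sufficient} for $\mu$ if $g=\psi\circ z$ holds $\mu$-almost everywhere for some Borel map $\psi$.

\begin{lemma}\label{lem:suff}
If $nm>2\log v$, then for almost every $\theta$ the key is injective on $\Omega$, and hence sufficient for every source. If $H(\mu)<nm$, then for almost every $\theta$ it is sufficient for $\mu$.
\end{lemma}
\begin{proof}
For the first claim take $P=\Omega\times\Omega$ in Lemma~\ref{lem:embed}. A continuous injection of a compact space has a continuous inverse on its image, so $\psi=g\circ z^{-1}$ is Borel.

For the second, choose $G\in(H(\mu),nm)$ and put
\[
\Gamma_j=\{x:\mu([x]_k)\ge e^{-Gk}\text{ for all }k\ge j\}.
\]
This set is compact and meets at most $e^{Gk}$ cylinders of length $k\ge j$. By (F1), $\Gamma=\bigcup_j\Gamma_j$ has measure one. Consider the $\sigma$-compact set of all $(\theta,x)$ such that $z(x)=z(x')$ for some $x'\in\Gamma\setminus\{x\}$. For each fixed $x$ its section is null, by Lemma~\ref{lem:embed} with $P=\{x\}\times\Gamma_j$. By Fubini's theorem, for almost every $\theta$ the key is injective on a Borel subset of $\Gamma$ of measure one. Its inverse there is Borel by the Lusin--Souslin theorem.
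\end{proof}

\subsection{\textbf{Error Bounds for the Cache Head}}

We now fix $\theta$ and write $K_{ti}=K_t(z_t,z_i)$. The following lemma holds for arbitrary sequences, and it takes the place of a mixing assumption.

\begin{lemma}\label{lem:count}
Let $I\subset I^*$ be nonempty finite sets of integers, and let $y_i\in Z$ and $f_i\ge0$ for $i\in I^*$. Given $\beta\ge1$ and $b>0$, put for $t\in I$
\[
B_t=\sum_{i\in I^*}e^{-b\beta|y_i-y_t|^2}f_i,\qquad M_t=\#\{i\in I:\ i\le t,\ \beta|y_i-y_t|^2\le1\}.
\]
Then for every $\delta>0$, with $C$ depending only on $n$, $b$ and $Z$,
\[
\#\{t\in I:B_t>\delta M_t\}\le\frac C\delta\sum_{i\in I^*}f_i,\qquad \sum_{t\in I}\frac1{M_t}\le C\beta^{n/2}\log(2\,\#I).
\]
\end{lemma}
\begin{proof}
Tile $\rr^n$ by cubes $Q$ of diameter $\beta^{-1/2}$, and put $B_Q=\sum_ie^{-b\beta\,\mathrm{dist}(y_i,Q)^2}f_i$. Summing the Gaussian over the lattice of cubes gives $\sum_QB_Q\le C\sum_if_i$. If $t$ is the $j$th element of $I$ with $y_t\in Q$, then $M_t\ge j$ and $B_t\le B_Q$. So $Q$ contributes at most $B_Q/\delta$ indices to the first count. It contributes at most a harmonic sum to the second, and at most $C\beta^{n/2}$ cubes meet $Z$.
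\end{proof}

\begin{lemma}\label{lem:leave}
For any slopes $m_j\ge0$, with or without rotary encodings, and for any schedule and token string,
\begin{equation}\label{eq:sumD}
\sum_{t\le T}D_t^{-1}\le C\beta_T^{n/2}\log(2T).
\end{equation}
Moreover, for $0\le\ell<t$ the function
\[
\psi_{t,\ell}(y)=\frac{\sum_{1\le i<t-\ell}K_t(y,z_i)\,e_{X_{i+1}}}{1+\sum_{1\le i<t-\ell}K_t(y,z_i)}
\]
depends only on $X_1,\dots,X_{t-\ell}$, is $C\beta_t$-Lipschitz on $Z$, and satisfies $|\hat p_t-\psi_{t,\ell}(z_t)|\le(2\ell+1)/D_t$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:count} with $I=\{1,\dots,T\}$, $y_i=z_i$ and $\beta=\beta_T$. By \eqref{eq:bilip} and $\beta_t\le\beta_T$ we have $D_t\ge M_t/C$, which gives \eqref{eq:sumD}. The scores $\log K_t(y,z_i)$ are $C\beta_t$-Lipschitz in $y$, and the softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$. This gives the Lipschitz bound. Finally,
\[
D_t\big(\hat p_t-\psi_{t,\ell}(z_t)\big)=q_t+\sum_{t-\ell\le i<t}K_{ti}\big(e_{X_{i+1}}-\psi_{t,\ell}(z_t)\big).\qedhere
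\]
\end{proof}

For the rest of this subsection, assume (A) and let the schedule be admissible. Put $\xi_i=e_{X_{i+1}}-p_i$, so that $\ee[\xi_i\mid\ff_i]=0$. From \eqref{eq:cache},
\begin{equation}\label{eq:decomp}
D_t(\hat p_t-p_t)=(q_t-p_t)+\sum_{i=1}^{t-1}K_{ti}\xi_i+\sum_{i=1}^{t-1}K_{ti}(p_i-p_t).
\end{equation}

\begin{lemma}\label{lem:noise}
For $t\ge2$, with probability at least $1-Ct^{-2}$ we have $\big|\sum_{i=1}^{t-1}K_{ti}\xi_i\big|\le C\sqrt{D_t}\,\log t$.
\end{lemma}
\begin{proof}
Fix $y\in Z$, $a\in\vv$ and $j\in\{1,\dots,t\}$. Put $U=\sum_{i=1}^{t-1}K_t(y,z_i)\xi_i(a)$ and $V=\sum_{i=1}^{t-1}K_t(y,z_i)$. The coefficient $K_t(y,z_i)$ lies in $[0,1]$ and is $\ff_i$-measurable. Hoeffding's lemma, applied conditionally term by term, gives $\ee\exp(\pm U/\sqrt j-V/j)\le1$. Hence
\[
|U|\le V/\sqrt j+(2n+3)\sqrt j\,\log t
\]
except with probability $2t^{-2n-3}$. Take the union over $a$, $j$, and $y$ in a $t^{-2}$-net of $Z$ with $O(t^{2n})$ points. Moving $y$ by $t^{-2}$ changes $U$ and $V$ by $O(\beta_t/t)=O(1)$. So with probability $1-Ct^{-2}$ the bound holds, up to an additive constant, for all $a$, $j$ and $y\in Z$. Now take $y=z_t$ and $j=\lceil D_t\rceil$.
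\end{proof}

\begin{lemma}\label{lem:head}
If the key is sufficient for $\mu$, then $\hat p_t$ is consistent for $\mu$.
\end{lemma}
\begin{proof}
\emph{Step 1: a stationary upper bound.} The keys $\zeta_t=z(X^{(t)})$ of the infinite pasts form a stationary sequence, and $|z_t-\zeta_t|\le Ce^{-\kappa t}$ by Lemma~\ref{lem:fade}. Fix $\epsilon\in(0,1)$; the constants below do not depend on it. Since $p_0$ is a Borel function of $\zeta_0$, there is a Lipschitz map $\varphi$, with constant $\Lambda$ say, such that $f_i=|p_i-\varphi(\zeta_i)|$ satisfies $\ee f_0\le\epsilon^2$. Then
\begin{equation}\label{eq:pdiff}
|p_i-p_t|\le f_t+f_i+\Lambda|\zeta_i-\zeta_t| .
\end{equation}
Let $T$ be a large power of two and let $T\le t<2T$. Because $\beta_T=T^{o(1)}$, we have $|z_i-\zeta_i|\le\beta_T^{-1/2}$ for $i\ge\log T$. By \eqref{eq:bilip} and $\beta_T\le\beta_t\le C\beta_T$, there is $b>0$ such that, for $\log T\le i<t$,
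\begin{equation}\label{eq:env}
C^{-1}\one\{\beta_T|\zeta_i-\zeta_t|^2\le1\}\le K_{ti}\le Ce^{-2b\beta_T|\zeta_i-\zeta_t|^2}.
\end{equation}
For all $t\in\mathbb Z$ define
\begin{align*}
B_t^T&=\sum_{t-2T<i<t}e^{-b\beta_T|\zeta_i-\zeta_t|^2}\big(f_i+\Lambda\beta_T^{-1/2}\big),\\
M_t^T&=\#\{i:\ t-T/2\le i\le t,\ \beta_T|\zeta_i-\zeta_t|^2\le1\},\\
R_t^T&=f_t+\frac{B_t^T}{M_t^T}+\frac{\log T}{\sqrt{M_t^T}} .
\end{align*}
For fixed $T$, the sequence $(R_t^T)_{t\in\mathbb Z}$ is stationary. For $T\le t<2T$, the lower bound in \eqref{eq:env} gives $D_t\ge M_t^T/C$. The upper bound, together with \eqref{eq:pdiff} and $|y|e^{-b\beta_T|y|^2}\le C\beta_T^{-1/2}$, gives
\[
\sum_{i=1}^{t-1}K_{ti}|p_i-p_t|\le2\log T+f_tD_t+CB_t^T .
\]
By \eqref{eq:decomp} and Lemma~\ref{lem:noise}, with probability at least $1-Ct^{-2}$,
\begin{equation}\label{eq:R}
|\hat p_t-p_t|\le CR_t^T .
\end{equation}

\emph{Step 2: proof of (C1) and (C2).} Apply Lemma~\ref{lem:count} to the points $\zeta_i$ and the masses $f_i+\Lambda\beta_T^{-1/2}$, with $\beta=\beta_T$, with $I^*=(-T,2T)$, and with $I$ equal to either half of $[T,2T)$. For $t\in I$ we have $B_t^T\le B_t$ and $M_t^T\ge M_t$. Counting separately the times at which each of the three terms of $R_t^T$ exceeds $\epsilon$, we get
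\[
\frac{\#\{t\in[T,2T):R_t^T>3\epsilon\}}T\le\frac C{\epsilon T}\sum_{-T<i<2T}\big(f_i+\Lambda\beta_T^{-1/2}\big)+\frac{C\beta_T^{n/2}\log^3T}{\epsilon^2T}.
\]
By Birkhoff's theorem the right side is almost surely at most $C\epsilon+o(1)$. By the Borel--Cantelli lemma, \eqref{eq:R} holds for all large $t$. Since $|\hat p_t-p_t|\le2$, summing over dyadic blocks and letting $\epsilon\to0$ along a sequence proves (C2). The expectation of the right side is also at most $C\epsilon+o(1)$. By stationarity, the expectation of the left side equals $\pr(R_t^T>3\epsilon)$ for every $t$. Together with \eqref{eq:R}, this proves (C1).

\emph{Step 3: proof of (C3).} Fix $a\in\vv$ and a power of two $T$. Choose $b$, independently of $T$, so that $K_{ti}\le e^{-b\beta_T|z_i-z_t|^2}$ for $t\ge T$. Apply Lemma~\ref{lem:count} with $y_i=z_i$, $f_i=1$, $\beta=\beta_T$, $I^*=[1,2T)$ and $I=\{t\in[T,2T):X_{t+1}=a\}$. For $t\in I$ we have $D_t\le B_t$. The numerator of $\hat p_t(a)$ is at least $M_t/C$, with $q_t(a)$ accounting for the index $i=t$. So $1/\hat p_t(a)\le CB_t/M_t$.

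Write $\mathcal L_t=-\log\hat p_t(X_{t+1})$. Summing over $a$ and over dyadic blocks, we obtain $\#\{t\le T:\mathcal L_t>u\}\le CTe^{-u}$ for all $T\ge1$ and $u>0$. Integration in $u$ gives
\[
T^{-1}\sum_{t\le T}(\mathcal L_t-u)_+\le Ce^{-u}.
\]
The function $p\mapsto\min(-\log p,u)$ is Lipschitz on $[0,1]$. By (C2) and Birkhoff's theorem,
\[
T^{-1}\sum_{t\le T}\min(\mathcal L_t,u)\to\ee\min(-\log p_0(X_1),u)\quad\text{almost surely}.
\]
Letting $u\to\infty$ through the integers proves (C3).
\end{proof}

\subsection{\textbf{Loss of Information Above the Threshold}}\label{sec:conv}

We work under the hypotheses of Theorem~\ref{thm:cap}, part 2, and first construct the source. Put $v_0=\lfloor v/\tau\rfloor$. Since $0<n\bar m<\log v_0$, there is a strictly positive distribution $\nu$ on $\{0,\dots,v_0-1\}$ with entropy in $(n\bar m,n\bar m+\epsilon)$. For an infinite history $y$ over this alphabet, let
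\[
g_Y(y)=\nu+\delta_0\,(e_0-e_1)\sum_{j\ge0}y_j(v_0+1)^{-j-1}.
\]
The map $g_Y$ is injective, because the expansion in base $v_0+1$ never uses the top digit. For small $\delta_0>0$ its values are strictly positive probability vectors with entropies in the same interval. Let $(Y_t)$ be the mixing process given by (F2).

Identify $(\mathbb Z/\tau\mathbb Z)\times\{0,\dots,v_0-1\}$ with a subset of $\vv$, and call the first coordinate of a token its \emph{phase}. With $U$ uniform on $\mathbb Z/\tau\mathbb Z$ and independent of $Y$, put
\[
X_t=(t+U \bmod\tau,\ Y_t).
\]
The product of a mixing process and a cyclic rotation is ergodic. So this is a source $\mu$, and $n\bar m<H(\mu)<n\bar m+\epsilon$. Its pasts lie in the compact set $\Omega_*$ of histories whose phases cycle in this way. On $\Omega_*$ the map $g$ is injective and $\log(v_0+1)$-fading. Let $\mu_0$ be $\mu$ conditioned on $x_0$ having phase $0$.

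The phases keep repetitions of a token at least $\tau$ steps apart. This lets us apply Lemma~\ref{lem:first} to the slow heads.

\begin{lemma}\label{lem:trans}
Let $B$ be a bounded box of weights. For all $x,x'\in\Omega_*$ with $1\le k=k(x,x')<\infty$, and all $\delta>0$,
\[
\Leb\{\theta\in B:|\Delta z|\le\delta\}\le C\delta^ne^{n\bar mk}.
\]
\end{lemma}
\begin{proof}
Integrate over $W_Z$ using \eqref{eq:ball}. Since $\LN$ is bi-Lipschitz on bounded sets, the measure is at most $C\delta^n\int_B|\Delta F|^{-n}d\theta$, where $F$ is the final state. Next integrate over the matrices $W_2$ and $W_O$, from the last update to the first, using \eqref{eq:moment} with $\gamma=n<d$. Each integration replaces $|\Delta F|^{-n}$ by a constant times the same quantity for the incoming state. At the first update we keep instead the other term of the maximum in \eqref{eq:moment}. Numbering the heads so that the first $J$ have slopes at most $\bar m$, we are left with
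\[
|\Delta(o_1,\dots,o_h)|^{-n}\le\prod_{j\le J}|W_V^j\bar E\Delta\alpha^j|^{-n/J}.
\]
As $n/J<s$, integration over the $W_V^j$ bounds this by a constant times
\[
\prod_{j\le J}|\bar E\Delta\alpha^j|^{-n/J}\le\sum_{j\le J}|\bar E\Delta\alpha^j|^{-n}.
\]
In the $j$th term change variables from $E$ to $\bar E$, and use the splitting of Lemma~\ref{lem:first} for head $j$. We have $|\bar E\Delta\alpha^j|\ge|E''\Delta\alpha^j|$ and $n<d-2s$, so integration over $E''$ gives $C|\Delta\alpha^j|^{-n}$. The two histories have the same phases because $k\ge1$, and $e^{-m_j\tau}\le e^{-m\tau}<1/2$. Lemma~\ref{lem:first} therefore gives $|\Delta\alpha^j|\ge e^{-\bar mk}/C$.
\end{proof}

\begin{lemma}\label{lem:loss}
For almost every $\theta$,
\[
\mathcal E_\theta:=\inf_{\psi\ \mathrm{Borel}}\int|\psi(z(x))-g(x)|\,d\mu_0(x)>0 .
\]
\end{lemma}
\begin{proof}
Choose $G\in(n\bar m,H(\mu))$. By (F1) there is a Borel set $\Gamma\subset\Omega_*$ of histories with $x_0$ of phase $0$ such that $\mu(\Gamma)>0$ and $\mu([x]_k)\le Ce^{-Gk}$ for all $x\in\Gamma$ and all $k$. Let $\Pi=\mu|_\Gamma\otimes\mu|_\Gamma$. Then $\Pi\{k(x,x')\ge k\}\le Ce^{-Gk}$, and in particular the diagonal is $\Pi$-null. For $k\ge1$, with $\delta$ running through $1,1/2,1/3,\dots$, put
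\[
\mathcal I_k(\theta)=\liminf_{\delta\to0}\ \delta^{-n}\,\Pi\{k(x,x')\ge k,\ |\Delta z|\le\delta\}.
\]
By Fatou's lemma and Lemma~\ref{lem:trans}, $\int_B\mathcal I_k\,d\theta\le C\sum_{j\ge k}e^{(n\bar m-G)j}\to0$ for every box $B$. Since $\mathcal I_k$ decreases in $k$, it tends to zero for almost every $\theta$. Fix such a $\theta$.

Take $k$ with $\mathcal I_k<\infty$. For each cylinder $w$ of length $k$, let $\nu_w$ be the image of $\mu|_{\Gamma\cap w}$ under $z$. If $\chi_\delta$ is the uniform density on the centered ball of radius $\delta/2$, then
\[
\|\nu_w*\chi_\delta\|_2^2\le C\delta^{-n}(\nu_w\otimes\nu_w)\{|y-y'|\le\delta\}.
\]
Sum over $w$ and pass to weak limits in $L^2(\rr^n)$ along a subsequence that attains the lower limit. It follows that the $\nu_w$ have densities $f_w$ with $\sum_w\|f_w\|_2^2\le C\mathcal I_k$, where $C$ depends only on $n$.

Suppose that $\mathcal E_\theta=0$. The functions of $z$ form a closed subspace of $L^1(\mu_0)$, so $g=\psi\circ z$ holds $\mu_0$-almost everywhere for some Borel $\psi$. Because $g$ is continuous and injective on $\Omega_*$, the sets $Z_w=Z\cap\psi^{-1}(g(w\cap\Omega_*))$ are Borel and disjoint. Moreover $\nu_w$ is carried by $Z_w$. By the Cauchy--Schwarz inequality,
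\[
\mu(\Gamma)=\sum_w\int_{Z_w}f_w\le\Big(\sum_w\|f_w\|_2^2\Big)^{1/2}\Big(\sum_w\Leb(Z_w)\Big)^{1/2}\le\big(C\,\mathcal I_k\,\Leb(Z)\big)^{1/2}.
\]
Letting $k\to\infty$ contradicts $\mu(\Gamma)>0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:suff}, the key is injective on $\Omega$ outside a null set of weights. This set does not depend on the source, the curvature or the schedule. Lemma~\ref{lem:head} gives part 1.

For part 2, let the source have order $k$. The set $\{(x,x')\in\Omega\times\Omega:k(x,x')<k\}$ is compact, so $|\Delta z|\ge2\gamma$ on it for some $\gamma>0$. By Lemma~\ref{lem:fade} there is an $i_0$ such that $i,t\ge i_0$ and $p_i\ne p_t$ imply $|z_i-z_t|\ge\gamma$. The last sum in \eqref{eq:decomp} therefore has norm at most $2i_0+2te^{-\gamma^2\beta_t/C}$, which is bounded when $\beta_t=\log^2(t+2)$. By Lemma~\ref{lem:noise} and the Borel--Cantelli lemma, almost surely $|\hat p_t-p_t|^2\le C\log^2t/D_t$ for all large $t$. Now sum over $t$ and use \eqref{eq:sumD}. \qed

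\subsection*{Proof of Theorem~\ref{thm:cap}}
Part 1 follows from Lemmas~\ref{lem:suff} and~\ref{lem:head}.

For part 2, take the source of Section~\ref{sec:conv} and any $\theta$ with $\mathcal E_\theta>0$. Let $t$ be large, and put $\ell=\lceil\log t\rceil$ and $\psi_t=\psi_{t,\ell}$. The conditional probability of a word $(Y_{t-\ell+1},\dots,Y_t)$ given the earlier past is a product of $\ell$ entries of $g_Y$. If that past is changed, the $j$th factor changes by a ratio of at most $1+C(v_0+1)^{-j}$. The product of these ratios is bounded uniformly in $\ell$. Hence, on the event that $X_t$ has phase $0$, every cylinder $w$ of length $\ell$ satisfies
\[
\pr(X^{(t)}\in w\mid\ff_{t-\ell})\ge\mu_0(w)/C .
\]
This event belongs to $\ff_{t-\ell}$ and has probability $1/\tau$.

The function $\psi_t$ is $\ff_{t-\ell}$-measurable and $C\beta_t$-Lipschitz, and $\beta_te^{-\kappa\ell}\to0$. So $|\psi_t(z(x))-g(x)|$ varies by $o(1)$ on each set $w\cap\Omega_*$, and $|\psi_t(z_t)-\psi_t(z(X^{(t)}))|=o(1)$, both uniformly. Consequently
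\[
\ee|\psi_t(z_t)-p_t|\ge\frac{\mathcal E_\theta}{C\tau}-o(1).
\]
By Lemma~\ref{lem:leave}, the average of $|\hat p_t-\psi_t(z_t)|$ over $t\le T$ is $O(\beta_T^{n/2}\log^2T/T)=o(1)$. Thus $\hat p_t$ fails on $\mu$, and Lemma~\ref{lem:loss} completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:neg}}
Consider two strings of length $t>k+1$ that differ only at position $t-k$, where $k\ge1$. Let $\delta_i$ be the distance between their states at position $i$, so that $\delta_i=0$ for $i<t-k$. Apart from the linear bias, the scores in \eqref{eq:head} are bounded and Lipschitz in the states, also with rotary encodings. The normalized positional weight that a head of slope $m_*$ at position $i$ gives to position $j$ is
\[
\frac{e^{-m_*(i-j)}}{\sum_{l=0}^{i-1}e^{-m_*l}}\le\frac1{i-j+1}.
\]
One block therefore replaces $\delta_i$ by at most
\[
C\delta_i+C\sum_{j=t-k}^i\frac{\delta_j}{i-j+1}.
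\]
Initially $\delta_i\le C\one\{i=t-k\}$. Since $\sum_{j=0}^u\frac1{(u-j+1)(j+1)}\le C\frac{\log(u+2)}{u+1}$, induction on $l$ gives $\delta_{t-k+u}\le C\log^l(u+2)/(u+1)$ for $0\le u\le k$ after $l$ blocks. With primes marking the second string,
\begin{equation}\label{eq:sens}
|q_t-q_t'|+|z_t-z_t'|\le C\,\frac{\log^L(k+2)}{k+1},
\end{equation}
where $C$ does not depend on $k$ or $t$. If all slopes are zero, the positional weights equal $1/i$. For $k=1$ the same recursion then gives $\delta_{t-1}\le C$ and $|z_t-z_t'|\le C/t$. In every case Lemma~\ref{lem:leave} with $\ell=k+1$ yields
\begin{equation}\label{eq:flip}
|\hat p_t-\hat p_t'|\le C\beta_t|z_t-z_t'|+(2k+3)\big(1/D_t+1/D_t'\big).
\end{equation}

Now take the Markov source of order $k+1$ on two tokens in which $X_{t+1}=X_{t-k}$ with conditional probability $3/4$. Obtain the second string by flipping $X_{t-k}$. Given the other tokens up to time $t$, each value of $X_{t-k}$ has probability at least $1/4$, and the flip moves $p_t$ by $2^{-1/2}$. Hence $\ee[1/D_t']\le3\,\ee[1/D_t]$ and
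\[
\ee|\hat p_t-p_t|\ge\tfrac14\big(2^{-1/2}-\ee|\hat p_t-\hat p_t'|\big).
\]
The last inequality also holds with $q$ in place of $\hat p$. By \eqref{eq:sumD}, the expectation of the final term in \eqref{eq:flip} has vanishing time average for bounded and for admissible schedules. For part 1, choose $k$ so large that the right side of \eqref{eq:sens} and the first term on the right of \eqref{eq:flip} are below $1/2$. For part 2, take $k=1$ and use $\beta_t/t\to0$. \qed

\subsection*{Proof of Corollary~\ref{cor:train}}
The Jacobian determinant $\mathcal J(\theta_0,\eta)=\det\partial_{\theta_0}\mathcal T(\theta_0,\eta)$ is analytic and equals $1$ at $\eta=0$. So $\mathcal J(0,\eta)\ne0$ for all but countably many $\eta$. For such an $\eta$, the zero set of the analytic function $\mathcal J(\cdot,\eta)$ is null. Its complement is covered by countably many open sets on each of which $\mathcal T(\cdot,\eta)$ is a diffeomorphism onto its image. The preimage of a null set of weights is therefore null. \qed

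\section{A Worked Example}

We report no experiments, but the hypotheses can be checked at the scale of current language models. Take $v=50{,}000$, $d=8192$, $h=64$, $s=128$, any depth, and the ALiBi slopes $2^{-j/8}$, $1\le j\le64$, in every block. Assumption (A) holds for $n\le d$, with $m=2^{-8}$, $\tau=178$ and $\lfloor v/\tau\rfloor=280$.
\begin{itemize}
\item For $5540\le n\le d$, Theorem~\ref{thm:main} applies. In particular, a cache of full width makes almost every such network universally consistent.
\item For $n=768$, we have $J=7$ and $\bar m=2^{-29/4}$. The threshold lies between $3$ and $5.05$ nats per token.
\item For $n<128$, we have $J=1$ and $\bar m=m$. The threshold is exactly $n/256$ nats per token.
\end{itemize}

\section{Conclusion and Future Works}

\subsection*{\textbf{Conclusion}}
For the Transformers studied here, universal consistency is decided by the architecture, up to a null set of weights. Without a sharpening cache or without linear biases, no weights have the property. With both, and with enough width, almost all weights have it, including those produced by gradient training. For a narrower cache, consistency is guaranteed below the entropy rate $nm$, and this value cannot be improved in general.

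\subsection*{\textbf{Future Works}}
Our results assume a finite vocabulary and exact arithmetic. The constants depend on the weights and can be very large, so the theorems do not measure how much pretraining helps at practical lengths. The two bounds of Theorem~\ref{thm:cap} differ when heads of several slopes are needed to exceed the dimension $n$, and the exact threshold in that case is open. We also do not know whether the factor $2$ in the condition $nm>2\log v$ is necessary.

\begin{thebibliography}{99}
\bibitem{vaswani} A.~Vaswani et al., ``Attention is all you need,'' in \emph{NeurIPS}, 2017.
\bibitem{ghosh} S.~Ghosh, K.~Bose, and S.~Das, ``Transformers are universally consistent,'' arXiv:2505.24531, 2025.
\bibitem{yun} C.~Yun, S.~Bhojanapalli, A.~S. Rawat, S.~J. Reddi, and S.~Kumar, ``Are Transformers universal approximators of sequence-to-sequence functions?'' in \emph{ICLR}, 2020.
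\bibitem{press} O.~Press, N.~A. Smith, and M.~Lewis, ``Train short, test long: Attention with linear biases enables input length extrapolation,'' in \emph{ICLR}, 2022.
\bibitem{grave} E.~Grave, A.~Joulin, and N.~Usunier, ``Improving neural language models with a continuous cache,'' in \emph{ICLR}, 2017.
\bibitem{knnlm} U.~Khandelwal, O.~Levy, D.~Jurafsky, L.~Zettlemoyer, and M.~Lewis, ``Generalization through memorization: Nearest neighbor language models,'' in \emph{ICLR}, 2020.
\bibitem{chiang} D.~Chiang and P.~Cholak, ``Overcoming a theoretical limitation of self-attention,'' in \emph{ACL}, 2022.
\bibitem{lai} Y.~Lai and D.~Sun, ``Standard Transformers achieve the minimax rate in nonparametric regression with $C^{s,\lambda}$ targets,'' arXiv:2602.20555, 2026.
\bibitem{kim} J.~Kim, T.~Nakamaki, and T.~Suzuki, ``Transformers are minimax optimal nonparametric in-context learners,'' in \emph{NeurIPS}, 2024.
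\bibitem{ching} M.~Ching, I.~Popescu, N.~Smith, T.~Ma, W.~G. Underwood, and R.~J. Samworth, ``Efficient and minimax optimal in-context nonparametric regression with Transformers,'' arXiv:2601.15014, 2026.
\bibitem{rajaraman} N.~Rajaraman, M.~Bondaschi, K.~Ramchandran, M.~Gastpar, and A.~V. Makkuva, ``Transformers on Markov data: Constant depth suffices,'' in \emph{NeurIPS}, 2024.
\bibitem{akman} K.~Akman, J.~Feldman Starosta, N.~Saldi, and S.~Y\"uksel, ``When can optimally trained Transformers achieve near-lossless token prediction for non-Markovian data?'' arXiv:2610.41038, 2026.
\bibitem{feder} M.~Feder and R.~Urbanke, ``Learning source structure: Bayesian prediction with Transformers,'' arXiv:2610.18725, 2026.
\bibitem{nagler} T.~Nagler, ``Statistical foundations of prior-data fitted networks,'' in \emph{ICML}, 2023.
\bibitem{hahn} M.~Hahn, ``Theoretical limitations of self-attention in neural sequence models,'' \emph{Trans. Assoc. Comput. Linguist.}, vol.~8, 2020.
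\bibitem{ornstein} D.~S. Ornstein, ``Guessing the next output of a stationary process,'' \emph{Israel J. Math.}, vol.~30, 1978.
\bibitem{lz} J.~Ziv and A.~Lempel, ``Compression of individual sequences via variable-rate coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.
\bibitem{ryabko} B.~Ya. Ryabko, ``Prediction of random sequences and universal coding,'' \emph{Probl. Inf. Transm.}, vol.~24, 1988.
\bibitem{mya} G.~Morvai, S.~Yakowitz, and P.~Algoet, ``Weakly convergent nonparametric forecasting of stationary time series,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
\bibitem{gmy} L.~Gy\"orfi, G.~Morvai, and S.~Yakowitz, ``Limits to consistent on-line forecasting for ergodic time series,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{devroye} L.~Devroye and T.~J. Wagner, ``Distribution-free consistency results in nonparametric discrimination and regression function estimation,'' \emph{Ann. Statist.}, vol.~8, 1980.
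\bibitem{madden} L.~Madden, C.~Fox, and C.~Thrampoulidis, ``Next-token prediction capacity: General upper bounds and a lower bound for Transformers,'' arXiv:2405.13718, 2024.
\bibitem{sutter} D.~Sutter, J.~Minder, T.~Hofmann, and T.~Pimentel, ``The non-linear representation dilemma: Is causal abstraction enough for mechanistic interpretability?'' arXiv:2507.08802, 2025.
\bibitem{nikolaou} G.~Nikolaou, T.~Mencattini, D.~Crisostomi, A.~Santilli, Y.~Panagakis, and E.~Rodol\`a, ``Language models are injective and hence invertible,'' arXiv:2510.15511, 2025.
\bibitem{syc} T.~Sauer, J.~A. Yorke, and M.~Casdagli, ``Embedology,'' \emph{J. Stat. Phys.}, vol.~65, 1991.
\bibitem{bgs} K.~Bara\'nski, Y.~Gutman, and A.~\'Spiewak, ``A probabilistic Takens theorem,'' \emph{Nonlinearity}, vol.~33, 2020.
\bibitem{peres} Y.~Peres and B.~Solomyak, ``Absolute continuity of Bernoulli convolutions, a simple proof,'' \emph{Math. Res. Lett.}, vol.~3, 1996.
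\bibitem{wu} Y.~Wu and S.~Verd\'u, ``R\'enyi information dimension: Fundamental limits of almost lossless analog compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{tino} P.~Ti\v{n}o, M.~\v{C}er\v{n}ansk\'y, and L.~Be\v{n}u\v{s}kov\'a, ``Markovian architectural bias of recurrent neural networks,'' \emph{IEEE Trans. Neural Netw.}, vol.~15, 2004.
\bibitem{shields} P.~C. Shields, \emph{The Ergodic Theory of Discrete Sample Paths}. American Mathematical Society, 1996.
\bibitem{walters} P.~Walters, ``Ruelle's operator theorem and $g$-measures,'' \emph{Trans. Amer. Math. Soc.}, vol.~214, 1975.
\end{thebibliography}

\end{document}
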